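\documentclass[envcountsame,11pt]{llncs}
\usepackage[a4paper,margin=1.0in]{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\bp}{\mathrm{bp}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\FUP}{\textsc{Popularity with Fixed Instability}}
\newcommand{\MUP}{\textsc{Max-Utility Popular Matching with Instability Costs}}
\spnewtheorem{observation}[theorem]{Observation}{\bfseries}{\itshape}

\makeatletter
\renewcommand\paragraph{\@startsection{paragraph}{4}{\z@}%
  {0.8ex \@plus1ex \@minus.2ex}{-1em}{\normalfont\normalsize\bfseries}}
\makeatother

\title{A short hardness proof for maximum-utility popular matchings with one blocking edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A matching is popular if no other matching defeats it in a vote among the vertices. Schlotter and Cseh proved that it is \NP-complete to decide whether a popular matching with at most one blocking edge can reach a given utility, and also to decide whether a given edge is the only blocking edge of some popular matching. Their theorem holds for bipartite graphs of maximum degree~3 with strict preferences that are single-peaked and single-crossing.

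We give a short, self-contained proof with all of these restrictions in place. It uses one construction with one type of gadget, and it checks popularity by counting votes. The same construction yields their hardness result for unit utilities. In our instances, every preference list follows one fixed order or its reverse.
\end{abstract}

\section{Introduction}

Consider a bipartite graph in which every vertex ranks its neighbors strictly. An edge \emph{blocks} a matching if both of its endpoints would rather use this edge than keep their present situation. Gale and Shapley~\cite{GS62} showed that there is always a \emph{stable} matching, one without blocking edges. G\"ardenfors~\cite{Gar75} introduced the weaker requirement of \emph{popularity}: no other matching should win a vote against the chosen one. Popular matchings can be larger or more valuable than stable ones, at the price of having blocking edges.

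Schlotter and Cseh~\cite{SC25} asked whether one can optimize over popular matchings that have only a few blocking edges. Their main hardness theorem~\cite[Theorem~3]{SC25} says that a single blocking edge already makes the problem \NP-complete.\footnote{Statement numbers and descriptions of proofs from~\cite{SC25} refer to its arXiv version.} This is so even if the graph is bipartite with maximum degree~3, only one edge has non-zero utility, and preferences are single-peaked and single-crossing.

Their proof has several stages. It starts with a reduction of unbounded degree that has clause and variable gadgets, and analyzes it through a characterization of popularity by forbidden alternating paths. The gadgets are then rebuilt to lower the degree. Finally, two explicit axes and two families of complete preference orders are checked against all types of vertices. The purpose of this paper is to obtain the whole theorem from a single uniform construction.

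\subsection{Related work}

We summarize the closest reductions and point out what we take from each.

\paragraph{Hardness results for popular matchings.}
Faenza, Powers, and Zhang~\cite{FPZ18} proved that finding a popular matching with two forced edges is \NP-hard in bipartite graphs; see also~\cite{FKPZ19}. We encode a formula in the way they do. Each clause is a chain of literal gadgets between two common terminals, and consistency edges join complementary occurrences. A satisfied positive literal cuts its chain at the entrance of its gadget, and a satisfied negative literal cuts it at the exit. Their graph has unbounded degree and uses different gadgets for the two signs. Cseh et al.~\cite{CFKP22} later gave simpler reductions for several related problems.

\paragraph{Popular matchings with few blocking edges.}
From Schlotter and Cseh~\cite{SC25} we take the use of cycles with cyclic preferences as two-state switches, and the device of forcing an edge to block by putting all utility on an adjacent edge. In our instances the relevant matchings are perfect, and the only threat to their popularity is an alternating cycle through the blocking edge. This also happens in their reduction for unit utilities~\cite[Theorem~5 and Remark~1]{SC25}, which incorporates an idea of Kavitha based on~\cite{CFKP22}.

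\paragraph{Tools.}
Expressing a vote by edge weights is standard; see~\cite{BIM10,CFKP22}. Our Lemma~\ref{lem:popular} plays the role of the characterization of popular matchings by Huang and Kavitha~\cite{HK13}, but we prove it directly. Representing the nodes of a digraph by cycles of agents is familiar from constructions of instances with a prescribed lattice of stable matchings~\cite{IL86,CR20,Epp20}.

\subsection{Our results and structure of the paper}

We rely on two outside facts only: \textsc{3-SAT} is \NP-complete~\cite{GJ79}, and a maximum-weight matching in a bipartite graph can be found in polynomial time~\cite{Kuh55}.

\paragraph{Section~\ref{sec:prelim}.}
After the definitions, we show that in a bipartite graph of maximum degree at most~3 where no two vertices of degree~3 share a neighbor, \emph{all} strict preferences are single-peaked and single-crossing (Lemma~\ref{lem:structured}). So no axis or family of orders has to be designed.

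\paragraph{Section~\ref{sec:hardness}.}
Theorem~\ref{thm:main} is the theorem of Schlotter and Cseh, with the additional restriction that all lists follow one order or its reverse. We turn a formula into a digraph and replace every node, including the two terminals, by the same long cycle. This takes care of the degree bound and of the hypothesis of Lemma~\ref{lem:structured} at once. Popularity then becomes a condition on the directed cycles of the digraph. Theorem~\ref{thm:size} recovers their result for unit utilities from the same graph, whereas~\cite{SC25} uses a further construction for it.

\section{Preliminaries}
\label{sec:prelim}

Section~\ref{sec:notation} fixes the terminology. Section~\ref{sec:problems} states the two problems and proves two general facts.

\subsection{Model and notation}
\label{sec:notation}

\paragraph{Preference systems.}
Throughout, $G=(A,B;E)$ is a simple bipartite graph with vertex set~$V=A\cup B$ and maximum degree~$\Delta_G$. In a \emph{preference system} $(G,\prec)$, each vertex~$v$ has a strict order~$\prec_v$ on its neighbors, called its \emph{list}. We write $b\prec_v a$ if $v$ prefers $a$ to~$b$. For a matching~$M$, the set of matched vertices is $V(M)$, and $M(v)$ is the partner of~$v\in V(M)$. The matching is \emph{perfect} if $V(M)=V$.

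\paragraph{Stability and popularity.}
Vertices compare matchings by their partners, and being unmatched is worst. The \emph{margin} $\mu(N,M)$ is the number of vertices that prefer matching~$N$ to matching~$M$, minus the number of those that prefer $M$ to~$N$. We call $M$ \emph{popular} if $\mu(N,M)\le 0$ for every matching~$N$.

Given $M$, the \emph{vote} of a vertex $v$ on an edge $(v,w)$ is $0$ if $(v,w)\in M$, it is $+1$ if $v$ is unmatched or prefers $w$ to~$M(v)$, and it is $-1$ otherwise. The \emph{weight} $\wt_M(e)\in\{-2,0,2\}$ of an edge~$e$ is the sum of the votes of its endpoints. The edges of weight~$2$ \emph{block}~$M$ and form the set $\bp(M)$. If there are none, $M$ is \emph{stable}.

\paragraph{Structured preferences.}
We use the notions of~\cite{SC25}. Preferences are \emph{single-peaked} if $V$ has a linear order~$\triangleright$, the \emph{axis}, such that $b\prec_v a$ implies $c\prec_v b$ whenever $a\triangleright b\triangleright c$ are neighbors of a vertex~$v$. They are \emph{single-crossing} if each list can be extended to the whole opposite side, and each side can be linearly ordered, with the following property: for any two vertices $a,b$ of one side, the vertices that prefer $a$ to~$b$ form an initial or a final segment of the other side.

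We call a linear order $\mathcal{L}$ of $V$ a \emph{two-way master list} if every list is a restriction of~$\mathcal{L}$ or of its reverse.

\subsection{Problem definitions and initial results}
\label{sec:problems}

Both of the following problems were introduced in~\cite{SC25}. The utility or cost of an edge set is the sum over its elements.

\begin{center}
\fbox{\parbox{14.5cm}{\MUP{}:\\[2pt]
\begin{tabular}{p{1.8cm}p{12cm}}
Input: & A preference system $(G,\prec)$, utilities $\omega\colon E\to\mathbb{N}$, costs $c\colon E\to\mathbb{N}$, and numbers $t,k\in\mathbb{N}$.\\
Question: & Does some popular matching $M$ satisfy $\omega(M)\ge t$ and $c(\bp(M))\le k$?
\end{tabular}}}

\medskip
\fbox{\parbox{14.5cm}{\FUP{}:\\[2pt]
\begin{tabular}{p{1.8cm}p{12cm}}
Input: & A preference system $(G,\prec)$ and a set $S\subseteq E$.\\
Question: & Does some popular matching $M$ satisfy $\bp(M)=S$?
\end{tabular}}}
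\end{center}

\begin{observation}
\label{obs:margin}
Any two matchings $M$ and $N$ satisfy
\begin{equation}
\label{eq:margin}
\mu(N,M)=\sum_{e\in N}\wt_M(e)-|V(M)\setminus V(N)|.
\end{equation}
Consequently, both problems are in \NP.
\end{observation}

\begin{proof}
A vertex matched by $N$ contributes its vote on its edge in~$N$. Any other vertex contributes $-1$ if it is matched by~$M$, and $0$ if it is not. This gives~\eqref{eq:margin}. Since $|V(M)\setminus V(N)|=2|M|-\sum_{e\in N}|e\cap V(M)|$, maximizing $\mu(N,M)$ over~$N$ is a maximum-weight matching problem. So the popularity of a given~$M$ can be tested in polynomial time, as can the other requirements.
\qed
\end{proof}

\begin{lemma}
\label{lem:structured}
Let $(G,\prec)$ be a preference system with $\Delta_G\le 3$ in which no two vertices of degree~3 have a common neighbor. Then it has a two-way master list, and it is single-peaked and single-crossing.
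\end{lemma}

\begin{proof}
The lists of length~3 are pairwise disjoint. Write them one after the other and append the vertices not yet written, obtaining an order~$\mathcal{L}$ of~$V$. Every list of length~3 agrees with~$\mathcal{L}$, and a list of length at most~2 necessarily agrees with $\mathcal{L}$ or with its reverse.

Each list is monotone along $\mathcal{L}$, so preferences are single-peaked with axis~$\mathcal{L}$. Next, extend each list to the whole opposite side according to $\mathcal{L}$ or its reverse. On each side, place the vertices that use~$\mathcal{L}$ before those that use its reverse. The vertices that prefer some~$a$ to some~$b$ then form one of these two groups, so preferences are single-crossing.
\qed
\end{proof}

\section{Hardness results}
\label{sec:hardness}

Apart from the two-way master list, the following statement is~\cite[Theorem~3]{SC25}.

\begin{theorem}
\label{thm:main}
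Consider strict preference systems $(G,\prec)$ in which
\begin{itemize}
\item $G$ is bipartite and $\Delta_G=3$, and
\item preferences are single-peaked and single-crossing, and have a two-way master list.
\end{itemize}
On such systems, \MUP{} is \NP-complete, even when
\begin{itemize}
\item $c\equiv 1$ and $k=1$,
\item one edge $f^\star$ has utility~$1$ and all other edges have utility~$0$, and
\item $t=1$.
\end{itemize}
On the same systems, \FUP{} is \NP-complete, even when $|S|=1$.
\end{theorem}

We reduce from \textsc{3-SAT}. Let $\varphi$ be a formula with at least one clause and with three literals in each clause. We first build a digraph~$D$ whose arcs carry labels~$(i,j)$. Each arc will become an edge of~$G$, and its label will tell how the two endpoints rank that edge.

\paragraph{Construction of the digraph.}
The digraph $D$ has two terminal nodes $R$ and~$T$, and one node for each occurrence of a literal in~$\varphi$. The latter nodes are \emph{positive} or \emph{negative} according to the sign of the literal. The arcs are as follows (parallel arcs are allowed).
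\begin{itemize}
\item For each clause there is a \emph{clause path} that starts at~$R$, visits the positive nodes of the clause, then its negative nodes, and ends at~$T$. On this path, the arc \emph{entering} a positive node is the \emph{gate} of that node and has label~$(3,2)$. The arc \emph{leaving} a negative node is the \emph{gate} of that node and has label~$(2,3)$. The one remaining arc has label~$(3,1)$.
\item From each positive node there is a \emph{consistency arc} with label $(2,2)$ to each negative node of the same variable.
\item There is an arc $e^\star$ from $T$ to $R$ with label $(1,1)$.
\end{itemize}
For example, the path of the clause $x\vee y\vee\overline{z}$ is
\[
R\xrightarrow{\;(3,2)\;}x\xrightarrow{\;(3,2)\;}y\xrightarrow{\;(3,1)\;}\overline{z}\xrightarrow{\;(2,3)\;}T .
\]
We will use two properties of $D$.
\begin{description}
\item[(d1)] Every directed cycle contains $e^\star$. Indeed, list $R$, all positive nodes, all negative nodes, and~$T$, in this order and respecting the order on each clause path. Then only $e^\star$ points backwards.
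\item[(d2)] The only arc entering a positive node is its gate, and the only arc leaving a negative node is its gate.
\end{description}

\paragraph{Construction of the preference system.}
Number the arcs of $D$ from $0$ to $m-1$, giving $e^\star$ the number~$0$. Replace each node $Z$ by a cycle $Z_0,Z_1,\dots,Z_{6m-1}$, called its \emph{ring}. The \emph{successor} of $Z_r$ is $Z_{r+1}$ and its \emph{predecessor} is $Z_{r-1}$, with indices taken modulo~$6m$. Every vertex prefers its successor to its predecessor.

If arc number $h$ leads from $Z$ to $Z'$ and has label $(i,j)$, add an edge between $Z_{6h+3}$ and~$Z'_{6h}$. We call this edge a \emph{link}, with \emph{tail} $Z_{6h+3}$ and \emph{head} $Z'_{6h}$, and we identify it with its arc. No vertex lies on two links. Insert the head into the list of the tail as its $i$-th choice, and the tail into the list of the head as its $j$-th choice.

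This defines $(G,\prec)$ in polynomial time. We have $e^\star=(T_3,R_0)$, and we set $f^\star=(R_0,R_1)$.

\paragraph{Degrees and structured preferences.}
Let $A$ and $B$ consist of the vertices of even and of odd index, respectively. Heads lie in $A$ and tails in~$B$, so $G$ is bipartite, with $|A|=|B|$ and $\Delta_G=3$.

Links are attached only to vertices whose index is divisible by~3. If the index of~$v$ is divisible by~3, then both of its ring neighbors have degree~2. If it is not, then $v$ has no neighbors outside its ring, and only one of its ring neighbors has an index divisible by~3. Hence no vertex has two neighbors of degree~3, and Lemma~\ref{lem:structured} gives all the required properties of the preferences.

\paragraph{Ring matchings.}
A \emph{ring matching} is a perfect matching of $G$ without links. It uses one of the two perfect matchings of each ring. We call a ring \emph{true} if its vertices in~$A$ are matched to their successors, and \emph{false} if its vertices in~$B$ are. A link of weight~$-2$ is called \emph{closed}.

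\begin{observation}
\label{obs:weights}
With respect to a ring matching:
\begin{description}
\item[(w1)] $e^\star$ has weight $2$, while ring edges and links with label $(3,1)$ have weight~$0$;
\item[(w2)] the gate of a positive node with a true ring, or of a negative node with a false ring, is closed, and all other gates have weight~$0$;
\item[(w3)] a consistency arc blocks if and only if it leads from a true ring to a false ring.
\end{description}
\end{observation}

\begin{proof}
On a ring edge outside the matching, one endpoint would move from its predecessor to its successor and the other would do the opposite, so their votes cancel. An endpoint of a link votes $+1$ on it if it ranks the link first, and $-1$ if it ranks it third. If it ranks the link second, it votes $+1$ exactly when it is matched to its predecessor. For a tail this means that its ring is true, and for a head that its ring is false. The claims now follow from the labels.
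\qed
\end{proof}

\paragraph{Correctness.}
The next two lemmas translate perfect matchings and popularity into statements about directed cycles of~$D$.

\begin{lemma}
\label{lem:cycles}
\textup{(a)} If a perfect matching of $G$ contains a link, then it contains all links of some directed cycle of~$D$, and in particular it contains~$e^\star$.

\noindent
\textup{(b)} Every directed cycle of $D$ is the set of links of some perfect matching of~$G$.
\end{lemma}

\begin{proof}
(a) A ring has equally many vertices in $A$ and in~$B$, and each ring edge covers one of each kind. So a perfect matching has as many links entering any ring as leaving it. A non-empty set of arcs with this property contains a directed cycle, which contains $e^\star$ by~(d1).

(b) In each ring that the cycle visits, its links cover one vertex of even index and one of odd index. The rest of such a ring consists of two paths, each with an even number of vertices. These paths and the unvisited rings all have perfect matchings.
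\qed
\end{proof}

\begin{lemma}
\label{lem:popular}
Let $M$ be a matching of $G$ with $\bp(M)=\{e^\star\}$. Then $M$ is a ring matching, and it is popular if and only if every directed cycle of~$D$ contains a closed link.
\end{lemma}

\begin{proof}
As $e^\star$ blocks $M$, we have $e^\star\notin M$. No other link is ranked first by its tail, so no vertex of~$B$ has a partner that it prefers to its successor. An unmatched vertex of~$A$ would therefore form a blocking ring edge with its predecessor. Thus $M$ covers~$A$, and it is perfect because $|A|=|B|$. By Lemma~\ref{lem:cycles}(a), it contains no link.

Now consider~\eqref{eq:margin} for an arbitrary matching~$N$. The edge $e^\star$ has weight~$2$, closed links have weight~$-2$, and all other edges have weight~$0$. The subtracted term is $|V|-2|N|$, which is at least~$2$ unless $N$ is perfect. Hence $\mu(N,M)>0$ if and only if $N$ is perfect, contains~$e^\star$, and contains no closed link. By Lemma~\ref{lem:cycles} and~(d1), such an~$N$ exists if and only if some directed cycle of~$D$ has no closed link.
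\qed
\end{proof}

\begin{lemma}
\label{lem:sat}
The formula $\varphi$ is satisfiable if and only if $G$ has a popular matching $M$ with $\bp(M)=\{e^\star\}$. In that case, $M$ can be chosen to be perfect and to contain~$f^\star$.
\end{lemma}

\begin{proof}
\textbf{Direction ``$\Rightarrow$''.}
Fix a satisfying assignment. Let $M$ be the ring matching in which the rings of $R$ and~$T$ are true, and every other ring has the truth value of its \emph{variable}. Then $f^\star\in M$. By Observation~\ref{obs:weights}, we have $\bp(M)=\{e^\star\}$, and the gate of every satisfied literal is closed.

Consider a directed cycle of $D$. If it has no consistency arc, then it consists of $e^\star$ and a clause path, so it contains the gate of a satisfied literal. If it has a consistency arc from $X$ to~$Y$, then by~(d2) it contains the gates of both $X$ and~$Y$, and one of these two complementary literals is satisfied. In both cases the cycle contains a closed link, so $M$ is popular by Lemma~\ref{lem:popular}.

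\smallskip\noindent
\textbf{Direction ``$\Leftarrow$''.}
Let $M$ be popular with $\bp(M)=\{e^\star\}$. By Lemma~\ref{lem:popular}, it is a ring matching. Set a variable to true if and only if at least one of its positive nodes has a true ring.

The path of any clause forms a directed cycle with~$e^\star$. By Lemma~\ref{lem:popular} and~(w1), it contains a closed gate, say that of a node~$Z$ with variable~$x$. If $Z$ is positive, then its ring is true by~(w2), so $x$ is true. If $Z$ is negative, then its ring is false by~(w2). As no consistency arc blocks~$M$, all positive nodes of~$x$ then have false rings by~(w3), so $x$ is false. In both cases the clause is satisfied.
\qed
\end{proof}

\noindent
\textit{Proof of Theorem~\ref{thm:main}.}
Both problems are in \NP{} by Observation~\ref{obs:margin}, and we have seen that $(G,\prec)$ has the required form. With $S=\{e^\star\}$, Lemma~\ref{lem:sat} proves the hardness of \FUP.

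With $\omega$, $c$, $t$, and $k$ as in the theorem, the other problem asks for a popular matching $M$ with $f^\star\in M$ and $|\bp(M)|\le 1$. If $\varphi$ is satisfiable, Lemma~\ref{lem:sat} provides one. Conversely, such an~$M$ avoids~$e^\star$, which shares the vertex $R_0$ with~$f^\star$. Both endpoints rank $e^\star$ first, so $\bp(M)=\{e^\star\}$, and $\varphi$ is satisfiable by Lemma~\ref{lem:sat}.
\qed

\medskip
The same graph also gives the result for unit utilities~\cite[Theorem~5]{SC25}.

\begin{theorem}
\label{thm:size}
On the preference systems described in Theorem~\ref{thm:main}, \MUP{} is \NP-complete, even when
\begin{itemize}
\item $c\equiv 1$ and $k=1$,
\item $\omega\equiv 1$, and
\item $t=|V|/2=|M_s|+1$ for a stable matching $M_s$ of~$G$.
\end{itemize}
\end{theorem}

\begin{proof}
We first exhibit $M_s$. Let $M_0$ be the ring matching in which only the ring of $T$ is false. By Observation~\ref{obs:weights}, $\bp(M_0)=\{e^\star\}$. Obtain $M_s$ from $M_0$ by replacing $(R_0,R_1)$ and $(T_3,T_4)$ with~$e^\star$, so that $|M_s|=|V|/2-1$. Only $R_1$ and $T_4$ become worse off, and $e^\star\in M_s$, so any edge blocking~$M_s$ is incident to one of these two vertices. But their neighbors $R_0$, $R_2$, $T_3$, and~$T_5$ all have their first choice. Hence $M_s$ is stable.

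The instance asks for a perfect popular matching $M$ with $|\bp(M)|\le 1$. If $\varphi$ is satisfiable, Lemma~\ref{lem:sat} provides one. Conversely, let $M$ be such a matching, and suppose that $e^\star\in M$. By Lemma~\ref{lem:cycles}(a), $M$ then contains a link leaving~$R$ and a link entering~$T$. These are distinct, since no arc leads from $R$ to~$T$. Both lie on clause paths, so each has an endpoint~$v$ that ranks it third. The predecessor of such a~$v$ has degree~2 and ranks $v$ first, so the ring edge between them blocks~$M$. This gives two blocking edges, a contradiction. Thus $e^\star\notin M$, which implies $\bp(M)=\{e^\star\}$, and $\varphi$ is satisfiable by Lemma~\ref{lem:sat}.
\qed
\end{proof}

\section{Conclusion}

We derived Theorems~3 and~5 of Schlotter and Cseh~\cite{SC25} from one graph made of identical rings. We did not try to keep this graph small: its size is at most cubic in the length of the formula, whereas their reduction has linear size.

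The two-way master list also marks a limit for their algorithms. If all lists on one side follow a single strict order, then \FUP{} is solvable in polynomial time, and so is the utility problem for positive costs and constant~$k$~\cite[Theorems~7 and~8]{SC25}. By Theorem~\ref{thm:main}, neither result extends to instances in which vertices may also follow the reverse of that order, unless $\mathsf{P}=\NP$.

\end{document}
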